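\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Partial Order Reduction by Reconstruction for Approximately Independent Affine Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Approximate partial order reduction covers a class of $\eps$-equivalent executions by a ball around one of them. At fixed $\eps$ the radius can grow quadratically with the horizon $n$, and we show that a cover of prescribed radius $r$ may need exponentially many balls. We give a different reduction, which recovers the last state of every execution in a class as a signed combination of a few. Suppose that at most $k$ actions are pairwise independent, that the actions are affine and nonexpansive in some norm, and that independent actions and their linear parts commute up to $\eps$. Then for every fixed $\eta>0$, a set of $2^{O(k(1+n\sqrt\eps))}r^{-(1+\eta)k}$ executions determines the whole class to within $r$. The executions and the coefficients do not depend on the dynamics or the dimension. The term $kn\sqrt\eps$ is optimal up to a constant factor for $2\le k\le\eps^{-1/2}$, and the exponent of $1/r$ cannot go below $k$. The result applies to probabilistic systems that commute up to $\eps$ in total variation, under schedules fixed in advance. With $\eps n^2$ in place of $n\sqrt\eps$ it extends to holomorphic actions, but it fails for actions that are merely Lipschitz. The bounds count executions, not the time spent processing their results.
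\end{abstract}

\section{Introduction}

A concurrent system with a few processes already has exponentially many schedules. Partial order reduction groups the schedules that differ by swaps of commuting actions and runs one from each group~\cite{godefroid,optimal}. Actions on numerical state seldom commute exactly. Fan, Huang and Mitra~\cite{fhm} therefore call two actions \emph{$\eps$-independent} if their two orders lead to states at most $\eps$ apart. Their algorithm runs one execution from each resulting class and bloats it by a \emph{trace equivalent discrepancy factor} ($\mathit{ted}$). For nonexpansive actions and horizon $n$, this radius can be of order $\eps n^2$.

The radius can be reduced by lowering $\eps$, as in the precision theorem of~\cite{fhm}. But the defect of a pair of actions is a property of the system. Lowering $\eps$ removes pairs from the independence relation, and the reduction is lost with them. This leaves a basic question. \emph{For a given $\eps$, how many executions must be run in order to know every execution of a class to within a given error $r$?} Adding more representatives is not a good answer. With $k$ threads, a cover by balls of radius $r$ may need $2^{\Omega(\min\{n,\,k\eps n^2/r\})}$ balls, even if all actions are translations (Theorem~\ref{thm:lower}). This is exponential in $1/r$, and over long horizons its growth rate does not improve as $\eps$ decreases.

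We show that the executions that were not run can instead be \emph{reconstructed}. If $A$ and $B$ are matrices with $\|AB-BA\|\le\eps$, then
\[
ABAB=ABBA+BAAB-BABA+(AB-BA)^2 ,
\]
so three executions predict a fourth with error $\eps^2$. We extend this identity to all orders and all time scales, for an arbitrary independence relation in which at most $k$ actions are pairwise independent. For nonexpansive affine actions whose linear parts also commute up to $\eps$, and for any fixed $\eta>0$, the outcome is an explicit set of
\begin{equation}\label{eq:main}
2^{O(k(1+n\sqrt\eps))}\,(1/r)^{(1+\eta)k}
\end{equation}
executions from which the last state of every execution in the class is obtained, within $r$, by a linear formula (Theorem~\ref{thm:main}). The norm and the dimension are arbitrary. When $\eps n^2$ and $k$ are bounded, the cost of precision falls from exponential to polynomial in $1/r$. At fixed $\eps$ and long horizons, the growth rate in $n$ falls from a constant to $O(k\sqrt\eps)$, even for errors as small as $2^{-n\sqrt\eps}$. A bound with $\eps n^2$ in place of $n\sqrt\eps$ holds for nonlinear actions that are holomorphic, nonexpansive and $\eps$-independent on a complex neighborhood of the visited states.

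The theorem gives arbitrarily precise reach sets at fixed $\eps$, with guards, and a horizon-independent bound for contracting affine actions. The executions it uses have few context switches, so it is also a completeness theorem for context-bounded testing of such systems. Finally, every probabilistic system acts linearly on distributions. If independent actions commute up to $\eps$ in total variation, we can therefore estimate the failure probabilities of \emph{all} schedules of a class from a number of runs that does not depend on the state space.

The bound~\eqref{eq:main} is essentially the best possible for black-box methods (Theorem~\ref{thm:lower}). The term $kn\sqrt\eps$ is necessary for $2\le k\le \eps^{-1/2}$, and for deterministic methods the exponent of $1/r$ cannot go below $k$. Some regularity is also necessary: for piecewise affine nonexpansive actions, every method needs $2^{\Omega(\min\{n,\,k\eps n^2/r\})}$ executions once $r$ is a small fraction of $\eps n^2$.

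Our cost measure is the number of executions. It is the relevant cost when the system is available only as a simulator or a test bed~\cite{dryvr}. Predicting one execution, or computing the $\mathit{ted}$ of Corollary~\ref{cor:ted}, takes a number of vector operations polynomial in $n$ and~\eqref{eq:main}. Searching through all predictions may still take exponential time. The constants in the exponent are large, and we have not optimized them.

\paragraph{Related work.}
The model and the notion of $\eps$-independence are those of~\cite{fhm}, whose error bound corresponds to order zero of our expansion. Context bounding~\cite{qadeer,chess}, randomized scheduling~\cite{pct} and hitting families~\cite{hitting} find the bugs that need few context switches or few ordering constraints. They take this shallowness as a hypothesis, whereas we derive it from approximate independence. In statistical model checking, exact partial order reduction is used to show that nondeterminism is spurious~\cite{bogdoll}, and scheduler sampling~\cite{legay} finds good schedulers when they are not too rare. Linear systems can be identified from their executions at a cost that grows with their dimension~\cite{beimel}. Our bounds are of interest when that dimension is huge, infinite or unknown.

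Signed combinations of ordered products are familiar in Hamiltonian simulation, as multi-product formulas~\cite{childs,aftab} and as Trotter error compensation~\cite{wang}. Those methods expand in a small time step and approximate the exponential of a sum. Our actions need not be close to the identity, and a single set of products has to serve all interleavings. Rearranging products at the price of commutators also underlies robust stability tests for switched systems~\cite{abl}. Two ingredients of our proof are borrowed. The maps of Definition~\ref{def:move} are instances of the action of faces of the braid arrangement on permutations~\cite{bhr}. Truncating a sum of mixed differences by total level is the idea of sparse grids~\cite{sparse,cohen}.

\section{Preliminaries}

\paragraph{Notations.}
We write $[m]=\{0,\dots,m-1\}$ and $t_+=\max\{t,0\}$, and $\log$ has base $2$. An \emph{ideal} of a partial order is a downward closed subset. For a sequence $\sigma$ and a set $Z$, the subsequence of $\sigma$ formed by the elements of $Z$ is $\sigma|_Z$. For two orderings $\alpha,\beta$ of one set, $\inv(\alpha,\beta)$ is the number of pairs on which they disagree.

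\subsection{Transition systems and classes of traces}

A state is a pair $(\ell,x)$ of a \emph{location} $\ell$ and a point $x$ of a Banach space $(E,|\cdot|)$. There are finitely many actions. As in~\cite{fhm}, they are deterministic and defined on all states, and the next location depends only on the action and the current location. A \emph{trace} is a finite sequence of actions. We write $f_{\ell,u}:E\to E$ for the effect of the trace $u$ on the continuous state when it starts in location $\ell$. We fix an initial state $(\ell_0,x_0)$ and put $x(u)=f_{\ell_0,u}(x_0)$. To \emph{run} $u$ is to obtain $x(u)$. Guards are ignored until Corollary~\ref{cor:reach}, so our executions are the potential executions of~\cite{fhm}.

An \emph{independence relation} $\sim$ is a symmetric irreflexive relation on actions such that, for $a\sim b$, the traces $ab$ and $ba$ lead from any location to the same location. Its \emph{width} is the largest number of pairwise independent actions. The \emph{class} $[\tau]$ of a trace $\tau$ consists of the traces obtained from it by swapping adjacent independent actions.

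Fix $\tau$, of length $n\ge1$, and let the width be at most $k$. The positions of $\tau$ are called \emph{events}. Let $P$ be the partial order on events generated by putting $e$ before $e'$ when $e$ is earlier in $\tau$ and their actions are not independent. We identify $[\tau]$ with the set of linear extensions of $P$. Incomparable events carry independent actions. Hence one linear extension can be turned into another by $\inv$ many swaps of adjacent independent actions. Also, antichains have size at most $k$, so by Dilworth's theorem~\cite{dilworth} we can fix a partition of $P$ into $k$ chains, some possibly empty. We speak of \emph{$k$ threads} when events of different chains are incomparable and $\tau$ runs the chains one after another.

\subsection{Assumptions on the actions}

Let $Y\subseteq E$ be the set of states $x(u)$, where $u$ is a prefix of a trace in $[\tau]$. Let $0<\eps\le1$ and $\lambda>0$, and put $M=\max\{1,\lambda\}^n$.

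\begin{definition}\label{def:aff}
The system is \emph{$(\eps,\lambda)$-affine} if the following hold for every location $\ell$.
(i) Each $f_{\ell,a}$ is affine, with linear part of norm at most $\lambda$.
(ii) For $a\sim b$, the map $f_{\ell,ab}-f_{\ell,ba}$ has norm at most $\eps$ at each point of $Y$, and its linear part has norm at most $\eps$.
\end{definition}

If an affine map $g$ is bounded by $\eps$ on a unit ball with center $c$, then its linear part $h\mapsto (g(c+h)-g(c-h))/2$ has norm at most $\eps$. So (ii) follows from $\eps$-independence in the sense of~\cite{fhm} on any invariant set that contains a unit ball. For a ball of radius $\rho$, rescale the norm, which replaces $\eps$ and $r$ by $\eps/\rho$ and $r/\rho$.

\begin{example}[Probabilistic systems]\label{ex:markov}
Let the actions be Markov kernels on any measurable space, for instance randomized programs with nonlinear updates and branching. Suppose that for $a\sim b$, from every state, the laws after $ab$ and after $ba$ differ by at most $\eps$ in the total variation norm. Take one location, let $E$ be the space of finite signed measures, and let $x_0$ be the initial law. This system is $(\eps,1)$-affine.
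\end{example}

\begin{definition}\label{def:hol}
Let $E$ be complex, and let $\Omega$ be the set of points at distance less than $1$ from $Y$. The system is \emph{$(\eps,\lambda)$-holomorphic} if each $f_{\ell,a}$ is holomorphic and $\lambda$-Lipschitz on $\Omega$, and $|f_{\ell,ab}-f_{\ell,ba}|\le\eps$ on $\Omega$ whenever $a\sim b$.
\end{definition}

\section{Moves and their mixed differences}

In this section we expand a trace as a formal integer combination of traces of its class, and we bound the terms of the expansion. We extend $x(\cdot)$, and all maps from $[\tau]$ to itself, linearly to such combinations.

\subsection{A product formula for traces}

\begin{definition}\label{def:move}
A \emph{move} consists of ideals $U\subseteq V$ of $P$ and two linear extensions $\alpha^0,\alpha^1$ of its \emph{window} $W=V\setminus U$. Its \emph{size} is $\inv(\alpha^0,\alpha^1)$. It defines two maps on $[\tau]$ and their difference:
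\[
R^z\sigma=\sigma|_U\;\alpha^z\;\sigma|_{P\setminus V}\quad(z=0,1),\qquad D=R^1-R^0 .
\]
The move \emph{rewrites} $\sigma$ into $\sigma'$ if $\sigma=R^1\sigma'$ and $\sigma'=R^0\sigma'$.
\end{definition}

Rewriting replaces the contiguous block $\alpha^1$ by $\alpha^0$. The point of the definition is that $R^0$ and $R^1$ act on \emph{every} trace of the class, including those in which the window is scattered.

\begin{lemma}\label{lem:product}
Suppose that move $i$ rewrites $\sigma_{i-1}$ into $\sigma_i$, for $i=1,\dots,q$. For $B\subseteq\{1,\dots,q\}$ let $D_B$ be the product of the $D_i$, $i\in B$, with indices increasing from left to right. Then
\[
\sigma_0=(1+D_1)\cdots(1+D_q)\,\sigma_q=\sum_B D_B\,\sigma_q .
\]
\end{lemma}
\begin{proof}
We have $(1+D_i)\sigma_i=\sigma_i+\sigma_{i-1}-\sigma_i=\sigma_{i-1}$. \qed
\end{proof}

\subsection{Effect of several moves}

The next lemma shows that the effects of moves multiply. Their windows may overlap in any way.

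\begin{lemma}\label{lem:mixed}
Take any $p\ge1$ moves and any $\sigma\in[\tau]$. Let $\delta_i$ be at least $\eps$ times the size of move $i$.
\begin{enumerate}
\item[(i)] In an $(\eps,\lambda)$-affine system, $|x(D_1\cdots D_p\sigma)|\le M\prod_i\delta_i$.
\item[(ii)] In an $(\eps,\lambda)$-holomorphic system, if $\sum_i\delta_i<1/(2M)$, then $|x(D_1\cdots D_p\sigma)|\le(2Mp)^p\prod_i\delta_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\lambda\ge1$. We may also assume that all $\delta_i>0$, since otherwise some $D_i$ is zero.

\emph{Blocks.} We claim that there is an ordered partition $Z_1,\dots,Z_s$ of $P$, in which each block has an \emph{owner} in $\{0,\dots,p\}$, with the following property. For every $z\in\{0,1\}^p$, the trace $R_1^{z_1}\cdots R_p^{z_p}\sigma$ runs the blocks in turn. A block with owner $0$ is ordered as in $\sigma$. A block with owner $i\ge1$ lies in $W_i$ and is ordered as in $\alpha_i^{z_i}$.

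With no moves, take the single block $P$ with owner $0$. Given a partition for moves $2,\dots,p$, a partition for moves $1,\dots,p$ is
\[
Z_1\cap U_1,\ \dots,\ Z_s\cap U_1,\quad W_1,\quad Z_1\setminus V_1,\ \dots,\ Z_s\setminus V_1 .
\]
Here $W_1$ has owner $1$ and the other blocks inherit their owners. This proves the claim.

Each $Z_1\cup\dots\cup Z_b$ is an ideal. So any choice of linear extensions of the blocks gives a trace in $[\tau]$, and the location at the start of a block does not depend on that choice. Let $i(b)$ be the owner of block $b$, and let $f_b^0,f_b^1$ be the effects of its two orders from that location. The two are equal if $i(b)=0$. Let $\Delta_b=f_b^1-f_b^0$, and let $d_b$ be $\eps$ times the number of pairs on which the two orders disagree. The blocks are disjoint, so
\begin{equation}\label{eq:db}
\sum_{b:\,i(b)=i}d_b\le\delta_i \qquad (1\le i\le p).
\end{equation}
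For scalars $z_1,\dots,z_p$, and with $z_0=0$, define
\[
y_1(z)=x_0,\qquad y_{b+1}(z)=(f_b^0+z_{i(b)}\Delta_b)(y_b(z)),\qquad \Phi(z)=y_{s+1}(z).
\]
For $z\in\{0,1\}^p$ we have $\Phi(z)=x(R_1^{z_1}\cdots R_p^{z_p}\sigma)$. In both cases below $\Phi$ is smooth near $[0,1]^p$, and so
\begin{equation}\label{eq:int}
x(D_1\cdots D_p\sigma)=\int_{[0,1]^p}\partial_1\cdots\partial_p\Phi(z)\,dz .
\end{equation}

\emph{(i)} Here $\Phi$ is a polynomial. Pass from one order of block $b$ to the other by adjacent swaps. By Definition~\ref{def:aff}, the linear part of $\Delta_b$ has norm at most $\lambda^{|Z_b|}d_b$. The same bound holds for $|\Delta_b(y)|$ when $y$ is the state reached by a linear extension of the earlier blocks. For $z\in[0,1]^p$, the point $y_b(z)$ is a convex combination of such states, so the bound also holds for $|\Delta_b(y_b(z))|$.

By the product rule, $\partial_1\cdots\partial_p\Phi$ is a sum over the ways of choosing one block of each owner $1,\dots,p$. In each term, the first chosen block contributes the vector $\Delta_b(y_b(z))$. Each later chosen block applies the linear part of its $\Delta_b$ to this vector. Every other later block applies a convex combination of the linear parts of $f_b^0$ and $f_b^1$, which has norm at most $\lambda^{|Z_b|}$. The term thus has norm at most $M$ times the product of the chosen $d_b$. Now use~\eqref{eq:db} and~\eqref{eq:int}.

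\emph{(ii)} Let $G=\{z\in\mathbb{C}^p:\sum_i|z_i|\delta_i<1/M\}$, and let $t_b$ be the number of events before block $b$. We show by induction that $y_b$ is holomorphic on $G$ and that
\[
|y_b(z)-y_b(0)|\le\lambda^{t_b}\sum_{b'<b}|z_{i(b')}|\,d_{b'} .
\]
By~\eqref{eq:db} the right side is less than $\lambda^{t_b}/M$. So any linear extension of $Z_b$, run from $y_b(z)$, stays at distance less than $1$ from its run from $y_b(0)$. The latter run is in $Y$, so the former is in $\Omega$. Thus $y_{b+1}$ is holomorphic, and adjacent swaps give $|\Delta_b(y_b(z))|\le\lambda^{|Z_b|}d_b$. Therefore
\[
|y_{b+1}(z)-y_{b+1}(0)|\le\lambda^{|Z_b|}\big(|y_b(z)-y_b(0)|+|z_{i(b)}|d_b\big),
\]
which completes the induction. In particular $|\Phi-\Phi(0)|\le1$ on $G$. Around each point of $[0,1]^p$, the closed polydisc with radii $1/(2Mp\delta_i)$ lies in $G$. Cauchy's estimate bounds the integrand of~\eqref{eq:int} by $\prod_i 2Mp\delta_i$. \qed
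\end{proof}

\begin{example}\label{ex:simple}
Given $\pi\in[\tau]$, let $\sigma_i$ run the first $n-i$ events of $\pi$ and then the remaining events in the order of $\tau$. Consecutive traces differ by a move of size less than $i$, which is determined by an ideal and the next event. There are at most $k(n+1)^k$ such moves. Keep the terms of Lemma~\ref{lem:product} with $|B|\le m$. Grouping the other terms by their first $m+1$ indices, we find that they add up to $\sum_{|B|=m+1}D_B\sigma_{\max B}$. So in an $(\eps,\lambda)$-affine system, $(1+2k(n+1)^k)^m$ executions determine the whole class with error at most
\[
M\,(\eps n^2/2)^{m+1}/(m+1)! .
\]
The case $m=0$ is bloating around a single execution.
\end{example}

\section{Rewriting a trace at all time scales}

The moves of Example~\ref{ex:simple} are large, and each takes about $k\log n$ bits to describe. We now construct moves whose total size at level $j$ decays like $2^{-j}$, and which take about $kj$ bits to describe.

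A \emph{flag} $\F$ is a nondecreasing sequence of ideals that goes from $\emptyset$ to $P$. The trace $\tau[\F]$ runs the differences of consecutive ideals in turn, each in the order of $\tau$. A contiguous part of a trace that is ordered as in $\tau$ is called a \emph{segment}.

\begin{lemma}\label{lem:scales}
Let $T\ge1$ be a power of two and let $N=\lceil n/T\rceil$. To each $\pi\in[\tau]$ we can attach a flag $\F(\pi)$ of $N+1$ ideals and a sequence of moves that rewrites $\pi$ into $\tau[\F(\pi)]$. Each move has a \emph{level} $j\ge1$ and a \emph{record}, and the following hold.
\begin{enumerate}
\item[(i)] At most $N2^{j-1}$ moves have level $j$, and each has size at most $13\,T^24^{-j}$.
\item[(ii)] The moves have distinct records. Records determine their moves and the relative order of these moves in the sequence.
\item[(iii)] As $\pi$ varies, $\F(\pi)$ takes at most $2^{5kN}$ values. For each value, at most $N2^{k(j+19)}$ records of level $j$ occur.
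\item[(iv)] In each move, $\alpha^0$ and $\alpha^1$ each consist of at most three segments.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Rounded prefixes.} Write $T=2^J$ and $T_j=T/2^j$ for $0\le j\le J$. Let $s_j$ be the largest power of two not exceeding $\max\{1,T_j/k\}$. Then $s_j>T_j/(2k)$, $k(s_j-1)<T_j$ and $s_J=1$. Number the events of each chain $1,2,\dots$, and call an event a \emph{$j$-mark} if its number is divisible by $s_j$ or it is the last of its chain. Every $(j-1)$-mark is a $j$-mark.

Let $I_t$ be the set of the first $\min\{t,n\}$ events of $\pi$. Let $C_j(t)$ be the ideal generated by the $j$-marks in $I_t$. It is nondecreasing in $t$, it equals $P$ for $t\ge n$, and
\begin{equation}\label{eq:round}
C_{j-1}(t)\subseteq C_j(t)\subseteq I_t,\qquad |I_t\setminus C_j(t)|<T_j .
\end{equation}
The sets $C_j(t)$ and $I_t$ contain the same $j$-marks, so $C_j(t)$ determines $C_{j-1}(t)$. Let $\F_j$ be the flag $C_j(0),C_j(T_j),C_j(2T_j),\dots$. Then $\tau[\F_J]=\pi$. We let $\F(\pi)$ be $\F_0$, ended at $C_0(NT)=P$.

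\emph{The moves.} For $j=J,\dots,1$ in turn we rewrite $\tau[\F_j]$ into $\tau[\F_{j-1}]$. Put $L=T_j$. For a multiple $t$ of $2L$, consider
\[
\F_{j,t}:\quad C_{j-1}(0),\,C_{j-1}(2L),\dots,\,C_{j-1}(t),\ C_j(t+L),\,C_j(t+2L),\dots
\]
This is a flag by~\eqref{eq:round}. It gives the trace $\tau[\F_j]$ for $t=0$ and the trace $\tau[\F_{j-1}]$ for $t\ge n$. The flags $\F_{j,t}$ and $\F_{j,t+2L}$ agree up to $U=C_{j-1}(t)$ and from $V=C_j(t+3L)$ on. In between, the first has $C_j(t+L)$ and $C_j(t+2L)$, and the second has $C_{j-1}(t+2L)$. So one move with window $V\setminus U$ rewrites $\tau[\F_{j,t}]$ into $\tau[\F_{j,t+2L}]$, and it satisfies (iv).

These moves, for $t<n$, are the moves of level $j$. There are $\lceil n/(2L)\rceil\le N2^{j-1}$ of them. By~\eqref{eq:round} a window has fewer than $5L$ events, so the size is at most $13L^2$. This proves (i).

The record of the move consists of $j$ and the four ideals $C_j(t)$, $C_j(t+L)$, $C_j(t+2L)$, $C_j(t+3L)$. It determines the move. It also determines $t$, which is a multiple of $L$ with $t-L<|C_j(t)|\le t$. This proves (ii).

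\emph{Counting.} Suppose that we know an ideal $I\subseteq I_t$ with $|I_t\setminus I|\le cT_j$. The set $I_t\setminus I$ meets each chain in an interval, so it contains at most $cT_j/s_j+2k\le(2c+2)k$ $j$-marks. The numbers of these marks in the $k$ chains determine $C_j(t)$. Hence the number of possibilities for $C_j(t)$ is at most
\begin{equation}\label{eq:count}
\binom{(2c+3)k}{k}\le\big(e(2c+3)\big)^k .
\end{equation}
With $I=C_j(t-T_j)$ and $c=2$, each ideal of $\F_j$ has at most $2^{5k}$ possibilities given the previous one. This bounds the number of flags $\F_0$.

Now fix $\F_0$. To give a record of level $j$, first give $u=\lfloor t/T\rfloor\in[N]$. By~\eqref{eq:count} with $I=C_0(uT)$ and $c=2^{j+1}$, there are at most $2^{k(j+4)}$ possibilities for $C_j(t)$. The other three ideals have at most $2^{15k}$ possibilities. This proves (iii). \qed
\end{proof}

\section{Reachability by reconstruction}

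\subsection{The reconstruction theorem}

The reduction has two parameters, a power of two $T$ and a threshold $m\ge0$. Give each move or record of level $j$ the \emph{weight} $j+20$, and let $w(B)$ be the total weight of a set $B$. For $\pi\in[\tau]$, take the moves of Lemma~\ref{lem:scales} and truncate the expansion of Lemma~\ref{lem:product}:
\begin{equation}\label{eq:hat}
\hat\pi=\sum_{B:\ w(B)\le m}D_B\,\tau[\F(\pi)]=\sum_\sigma c_{\pi,\sigma}\,\sigma .
\end{equation}
Let $S\subseteq[\tau]$ be the set of traces that occur in some $\hat\pi$. The method runs the traces of $S$ and predicts $x(\pi)$ by $x(\hat\pi)=\sum_{\sigma\in S}c_{\pi,\sigma}x(\sigma)$. The coefficients are integers. They add up to $1$, because those of a term with $B\ne\emptyset$ add up to $0$.

\begin{theorem}[Reconstruction]\label{thm:main}
For every $\eta\in(0,1]$ there is a constant $C$ with the following property. Let $\tau$ have length $n$, let the independence relation have width at most $k$, and let $0<r\le1$. Put
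\[
\Lambda=\begin{cases}
2^{C(1+n\sqrt\eps)}\,(M/r)^{1+\eta}&\text{for $(\eps,\lambda)$-affine systems,}\\[2pt]
2^{C(1+M\eps n^2)}\,(1/r)^{1+\eta}&\text{for $(\eps,\lambda)$-holomorphic systems.}
\end{cases}
\]
In either case $T$ and $m$ can be chosen, depending only on $n,\eps,\lambda,r,\eta$, so that:
\begin{enumerate}
\item[(i)] $|S|\le\Lambda^k$, and $\sum_\sigma|c_{\pi,\sigma}|\le\Lambda$ for every $\pi\in[\tau]$;
\item[(ii)] every trace in $S$ consists of at most $k\log\Lambda$ segments, and for $k$ threads it has at most $k\log\Lambda$ context switches;
\item[(iii)] $|x(\pi)-x(\hat\pi)|\le r$ for every such system and every $\pi\in[\tau]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta=\eta/3$, so that $(1+\theta)/(1-\theta)\le1+\eta$. Put $c_\theta=\sum_{j\ge1}2^{-\theta j}$ and
\[
\Lambda_0=2^{(5+2c_\theta)N+(1+\theta)m},\qquad N=\lceil n/T\rceil .
\]
We first prove (i) and (ii) with $\Lambda_0$ in place of $\Lambda$. We then choose $T$ and $m$ so that (iii) holds and $\Lambda_0\le\Lambda$.

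\emph{(i)} A trace in $S$ has the form $R_1^{z_1}\cdots R_p^{z_p}\tau[\F]$. By Lemma~\ref{lem:scales}(ii), it is determined by $\F$ and by a set of records of total weight at most $m$, each labeled with a bit $z_i$. Given $\F$, there are at most $2N2^{k(w-1)}\le N2^{kw}$ labeled records of weight $w$. Hence
\[
|S|\le2^{5kN}\,2^{(k+\theta)m}\prod_{w\ge1}\big(1+2^{-(k+\theta)w}\big)^{N2^{kw}}
\le2^{5kN+(k+\theta)m}e^{c_\theta N}\le\Lambda_0^k .
\]
In the same way, by Lemma~\ref{lem:scales}(i),
\[
\sum_\sigma|c_{\pi,\sigma}|\le\sum_{w(B)\le m}2^{|B|}
\le2^{(1+\theta)m}\prod_{j\ge1}\big(1+2\cdot2^{-(1+\theta)j}\big)^{N2^{j-1}}\le\Lambda_0 .
\]

\emph{(ii)} In the form above, $p\le m/21$. Each map $R_i^{z_i}$ involves at most four ideals: $U_i$, $V_i$, and those that separate the segments of $\alpha_i^{z_i}$. Together with the ideals of $\F$, they cut each chain into at most $4p+N+2\le m+3N$ pieces. The trace $\tau[\F]$ is a concatenation of segments that are unions of pieces, and each $R_i^{z_i}$ preserves this property. So there are at most $k(m+3N)\le k\log\Lambda_0$ segments. For $k$ threads, a piece is contiguous in $\tau$ and therefore runs without interruption.

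\emph{(iii)} For a move $\gamma$ of level $j$ put $\delta_\gamma=13\eps T^24^{-j}$. By Lemma~\ref{lem:scales}(i), the moves attached to $\pi$ satisfy
\[
\Sigma:=\sum_\gamma2^{(1-\theta)w(\gamma)}\delta_\gamma
\le\sum_{j\ge1}N2^{j-1}\cdot2^{20+(1-\theta)j}\cdot13\eps T^24^{-j}\le C_1N\eps T^2,
\]
where $C_1=2^{23}c_\theta$. By Lemma~\ref{lem:product},
\begin{equation}\label{eq:tail}
|x(\pi)-x(\hat\pi)|\le2^{-(1-\theta)m}\sum_{B\ne\emptyset}2^{(1-\theta)w(B)}\,\big|x(D_B\tau[\F(\pi)])\big| .
\end{equation}

In the affine case, let $T$ be the largest power of two not exceeding $\eps^{-1/2}$. Then $N\le1+2n\sqrt\eps$ and $\Sigma\le C_1N$. By Lemma~\ref{lem:mixed}(i), the sum in~\eqref{eq:tail} is at most $Me^\Sigma\le M2^{2C_1N}$. So $m=(\log(M/r)+2C_1N)/(1-\theta)$ gives error at most $r$.

In the holomorphic case, let $T$ be the largest power of two not exceeding $\min\{n,\,1/(24C_1M\eps n)\}$. Then $NT\le2n$, and so $\Sigma\le1/(12M)$. If that minimum is below $1$, take $T=1$ instead. There are then no moves, and $\Sigma=0$. Either way $N\le2+48C_1M\eps n^2$. Lemma~\ref{lem:mixed}(ii) applies to every $B$, and the sum in~\eqref{eq:tail} is at most
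\[
\sum_{p\ge1}(2Mp)^p\,\frac{\Sigma^p}{p!}\le\sum_{p\ge1}(2eM\Sigma)^p\le1 .
\]
So $m=\log(1/r)/(1-\theta)$ gives error at most $r$.

In both cases $\Lambda_0\le\Lambda$ for a constant $C$ that depends only on $\eta$. \qed
\end{proof}

Stability is not required. If $\lambda\le1+O(\sqrt\eps)$, the factor $M$ in the affine bound is absorbed by $2^{O(n\sqrt\eps)}$. This is the scaling of a sampled system with step $h$, where $\lambda=1+O(h)$ and $\eps$ is of order $h^2$.

The construction is effective. The counting argument of Lemma~\ref{lem:scales} lists candidate flags and records by their numbers of marks. After discarding the candidates that do not define flags and moves, we obtain a superset of $S$ that still satisfies (i) and (ii), in time polynomial in $n$ and $\Lambda^k$. For a given $\pi$, the sum~\eqref{eq:hat} expands into at most $\Lambda$ traces.

\subsection{Reach sets and context bounding}

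We first restore guards, which are closed sets of states. A trace is \emph{valid} if each of its actions starts in its guard. Distances are taken between states with equal locations. Suppose that the hypothesis of Theorem~\ref{thm:main} holds for every class of traces of length at most $n$, and apply the theorem to each class. Call a trace \emph{plausible} if the predicted state before each action is within $r$ of its guard. Let $\mathcal{R}$ be the union of the balls of radius $r$ around the predicted last states of the plausible traces of length $n$.

\begin{corollary}[Soundness and precision at fixed $\eps$]\label{cor:reach}
The set $\mathcal{R}$ contains the reach set at time $n$ from the initial state. Each point of $\mathcal{R}$ is within $2r$ of the last state of an execution that misses no guard by more than $2r$. For all sufficiently small $r$, each point of $\mathcal{R}$ is within $2r$ of the reach set.
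\end{corollary}
\begin{proof}
Every prediction is within $r$ of the true state, which gives the first two claims. There are finitely many invalid traces of length $n$, and each misses a closed guard by a positive distance. None is plausible once $2r$ is below all these distances. \qed
\end{proof}

The next bound needs no search over the class. It is measured from executions and can be far smaller than $\eps n^2$.

\begin{corollary}[A measured $\mathit{ted}$]\label{cor:ted}
In the setting of Theorem~\ref{thm:main}, let $\varphi$ be a linear map on $E$ of norm at most $1$. Let $\Delta$ and $\Delta_S$ be the maxima of $|\varphi(x(\pi)-x(\tau))|$ over $\pi\in[\tau]$ and over $\pi\in S$. Then
\[
\Delta\le\Lambda\Delta_S+r .
\]
In particular, for $k$ threads with $\lambda\le1$, $\eps n^2\le1$ and $\Delta>0$, some trace with $O(k\log(2/\Delta))$ context switches deviates from $\tau$ by $\Omega(\Delta^{2+\eta})$. The implied constants depend only on $\eta$.
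\end{corollary}
\begin{proof}
The coefficients add up to $1$, so $x(\hat\pi)-x(\tau)=\sum_\sigma c_{\pi,\sigma}(x(\sigma)-x(\tau))$. For the second claim note that $\Delta\le\eps n^2/2\le1/2$, and take $r=\Delta/2$. \qed
\end{proof}

\begin{corollary}[Contracting actions]
Let the system be $(\eps,\lambda)$-affine with $\lambda<1$, and let $h\ge1$ be an integer with $\lambda^h\eps/(1-\lambda)^2\le r/2$. For every horizon, the class can be reconstructed within $r$ from
\[
(h+1)^k\,2^{Ck(1+h\sqrt\eps)}\,(2/r)^{(1+\eta)k}
\]
executions. For the least such $h$, this is bounded by a polynomial in $1/r$ of degree $O(k+k\sqrt\eps/(1-\lambda))$.
\end{corollary}
\begin{proof}
If $n\le h$, use Theorem~\ref{thm:main}. Otherwise, observe as in~\cite{fhm} that two linear extensions of an ideal end within $\eps/(1-\lambda)^2$ of each other. Indeed, making their last events agree costs at most $\eps/(1-\lambda)$, and the remaining difference is contracted by $\lambda$. Let $I$ be the set of the first $n-h$ events of $\pi$. Replacing $\pi|_I$ by $\tau|_I$ then changes $x(\pi)$ by at most $r/2$. There are at most $(h+1)^k$ such ideals $I$. For each, apply Theorem~\ref{thm:main} with error $r/2$ to $\tau|_{P\setminus I}$, starting from the state reached by $\tau|_I$. \qed
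\end{proof}

\subsection{Statistical model checking of all schedules}

Consider a probabilistic system as in Example~\ref{ex:markov}, with a measurable set of bad states. A random run of a trace reports only whether it ends in a bad state. Let $\Pr(\pi)$ be the probability of this event under the trace $\pi$. The trace is fixed before the run and does not react to random outcomes.

\begin{corollary}
Let $\Lambda=2^{C(1+n\sqrt\eps)}r^{-1-\eta}$ and $0<\delta<1$. From $O(\Lambda^{k+2}r^{-2}\log(2\Lambda^k/\delta))$ random runs one obtains estimates that, with probability at least $1-\delta$, are within $2r$ of $\Pr(\pi)$ for all $\pi\in[\tau]$ simultaneously.
\end{corollary}
\begin{proof}
Run each $\sigma\in S$ independently $\lceil(\Lambda/r)^2\ln(2|S|/\delta)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\delta$ every frequency is within $r/\Lambda$ of $\Pr(\sigma)$. The mass of the bad set is a linear functional of norm at most $1$ on $E$. Combine the frequencies with the coefficients $c_{\pi,\sigma}$ and apply Theorem~\ref{thm:main}. \qed
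\end{proof}

\section{Optimality of the reduction}

Let $k\ge2$ and $H\ge1$. Take pairwise independent actions $a_1,\dots,a_k$ and an action $b$ that depends on all of them. Let $\tau=a_1^H\cdots a_k^Hb$ and $\nu=kH=n-1$. A \emph{black-box method} runs traces of $[\tau]$, chosen adaptively, and sees their last states exactly. It must find, within $r$, the maximum over $[\tau]$ of a given linear functional of norm $1$ of the last state. A randomized method must succeed with probability at least $2/3$. Any reconstruction with error $r$ solves this problem.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $k\le\eps^{-1/2}$, $\nu\sqrt\eps\ge121$ and $r\le1/3$. Every randomized method for $(\eps,1)$-affine systems needs at least $\frac13\,2^{ck\nu\sqrt\eps}$ executions. This holds already for the systems of Example~\ref{ex:markov}.
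\item[(ii)] Let $r\le10^{-5}\eps\nu^2$ and $K=2^{c\min\{\nu,\,k\eps\nu^2/r\}}$. There is an $(\eps,1)$-affine system of translations whose last states cannot be covered by fewer than $K$ balls of radius $r$. For piecewise affine nonexpansive actions that are $\eps$-independent at all states, every randomized method needs at least $K/3$ executions.
\item[(iii)] Let $r\ge\eps\nu$. Every deterministic method for $(\eps,1)$-affine systems needs at least $\frac12\lfloor\eps\nu^2/(130k^3r)\rfloor^k$ executions.
\end{enumerate}
\end{theorem}
\begin{proof}
All our systems keep counters $v\in\{0,\dots,H\}^k$, initially $0$. The action $a_i$ performs an update that depends on $v$ and then increments $v_i$. If $v_i=H$, it does nothing. A trace in $[\tau]$ thus traverses a monotone lattice path $v^0,\dots,v^\nu$ from $0$ to $H\one$, where $\one=(1,\dots,1)$.

We use \emph{bumps} $v\mapsto(s-\|v-p\|_1)_+$ of radius $s$ and center $p$. If the centers of a family of bumps are at least $2s$ apart, then the vector of their values is a $1$-Lipschitz function of $v$, in the $1$-norm on both sides. Indeed, the supports are disjoint, and for $v,v'$ in the supports around $p\ne p'$,
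\[
(s-\|v-p\|_1)+(s-\|v'-p'\|_1)\le2s-\|p-p'\|_1+\|v-v'\|_1\le\|v-v'\|_1 .
\]

\emph{A hidden word.} Let $h=\lfloor k/2\rfloor\ge k/3$. A Hamming ball of radius $h/4$ holds at most a fraction $e^{-h/8}$ of $\{0,1\}^h$. So a greedy choice gives a code of distance at least $h/4$ with $q\ge e^{k/24}$ words. In particular $q\ge2$. Append to each word its complement, and a zero if $k$ is odd. We obtain a set $Z\subseteq\{0,1\}^k$ of $q$ vectors with $h$ ones each. For distinct $z,z'\in Z$, at least $k/12$ coordinates have $z_i=1$ and $z_i'=0$.

For an integer $1\le g\le H$, let $m=\lfloor H/g\rfloor\ge\nu/(2gk)$ and $s=gk/24$. For each \emph{stage} $u\in[m]$ and each $z\in Z$, let $\phi_{u,z}$ be the bump of radius $s$ around $p_{u,z}=g(u\one+z)$. The centers are at least $2s$ apart. (For different stages, their coordinate sums differ by at least $gk$.) For a trace $\pi$ put
\[
y_{u,z}(\pi)=\frac\eps4\sum_{t<\nu}\phi_{u,z}(v^t),\qquad \mu=\frac{\eps s^2}8 .
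\]
Say that $\pi$ \emph{matches} a word $\omega\in Z^m$ if $y_{u,\omega_u}(\pi)>0$ for more than $3m/4$ stages. We need three facts.

(a) In each stage, at most one $y_{u,z}(\pi)$ is positive. Suppose that $v\le v'$ lie in the supports around $p_{u,z}$ and $p_{u,z'}$, with $z\ne z'$. Summing over the coordinates with $z_i=1$ and $z'_i=0$ gives $gk/12\le\|v-p_{u,z}\|_1+\|v'-p_{u,z'}\|_1<2s$, which is false.

(b) For each $\omega$ there is a trace $\pi_\omega$ with $y_{u,\omega_u}(\pi_\omega)\ge\mu$ for all $u$. Take a path that passes through $gu\one$, $p_{u,\omega_u}$ and $g(u+1)\one$ for each $u$. It makes more than $s$ steps after each center, and $\sum_{i\ge0}(s-i)_+\ge s^2/2$.

(c) A trace matches at most a fraction $e^{-km/168}$ of all words. For a uniform word, let $X$ count the stages with $y_{u,\omega_u}(\pi)>0$. By (a), the mean of $q^X$ is at most $(2-1/q)^m\le q^{3m/5}$. So $X>3m/4$ has probability at most $q^{-3m/20}\le q^{-m/7}\le e^{-km/168}$.

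Now suppose that we have a \emph{null} system with maximum $0$, and for each $\omega$ a system with maximum above $2r$ that gives the same last state as the null system on every trace not matching $\omega$. Let a method use at most $Q$ executions, and choose $\omega$ uniformly. By (c), its behavior on the two systems differs with probability at most $Qe^{-km/168}$. Therefore
\begin{equation}\label{eq:query}
Q\ge\tfrac13\,e^{km/168}.
\end{equation}

\emph{(i)} The states are the pairs $(v,F)$ with $F\subseteq[m]$, starting from $(0,\emptyset)$, and two absorbing states \emph{good} and \emph{bad}. The update at $v$ adds each $u$ to $F$ independently with probability $1-\exp(-\eps\phi_{u,\omega_u}(v)/4)$. The traces $a_ia_j$ and $a_ja_i$ differ at most in making their second update at $v+e_i$ or at $v+e_j$. These updates can be coupled to disagree with probability at most $\eps/2$, so the laws differ by at most $\eps$ in total variation norm. The action $b$ goes to \emph{bad} if $|F|>3m/4$, and to \emph{good} otherwise. In the null system it always goes to \emph{good}. The functional is the probability of \emph{bad}, which is $0$ on traces that do not match $\omega$.

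Take $g=\lceil120/(k\sqrt\eps)\rceil$. Then $gk\le121/\sqrt\eps$, so $g\le H$ and $m\ge\nu\sqrt\eps/242$. Also $\mu\ge25/8$. Along $\pi_\omega$, each stage is missing from $F$ with probability at most $e^{-\mu}<1/20$. By Markov's inequality, \emph{bad} has probability at least $4/5>2r$. Now apply~\eqref{eq:query}.

\emph{(ii)} Take $g=\lceil10^5r/(k\eps\nu)\rceil\le H$. Then
\[
\frac{m\mu}4\ge\frac{\eps\nu gk}{36864}>2r,\qquad
km\ge\frac\nu{2g}\ge\frac12\min\Big\{\nu,\ \frac{k\eps\nu^2}{2\cdot10^5\,r}\Big\}.
\]
Let $v$ be the location. The continuous state is $y\in\mathbb{R}^{[m]\times Z}$ with the $1$-norm, initially $0$, and the update at $v$ adds $\frac\eps4(\phi_{u,z}(v))_{u,z}$. The defect of $a_i$ and $a_j$ is at most $\eps/2$. If $b$ is the identity, the last state of $\pi$ is $y(\pi)$. By (a) and (b), each stage at which $\omega$ and $\omega'$ differ adds at least $\mu$ to the distance between $y(\pi_\omega)$ and $y(\pi_{\omega'})$. If the two lie in one ball of radius $r$, then the words differ in fewer than $m/4$ stages, and so $\pi_\omega$ matches $\omega'$. By (c), at least $e^{km/168}$ balls are needed.

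For the second claim, let $b$ write
\[
\Big(\sum_{u\in[m]}\min\{y_{u,\omega_u},\mu\}-\frac{3m\mu}4\Big)_+
\]
into the first coordinate and erase the others. This map is piecewise affine and nonexpansive. Its value is $m\mu/4>2r$ on $\pi_\omega$, and $0$ on traces that do not match $\omega$. In the null system $b$ erases everything. Apply~\eqref{eq:query} with the first coordinate as the functional.

\emph{(iii)} We use different bumps. Let $g=\lfloor64k^2r/(\eps\nu)\rfloor+1$ and $m=\lfloor H/(2g)\rfloor$. Since $r\ge\eps\nu$, we have $g\le65k^2r/(\eps\nu)$ and $m\ge\lfloor\eps\nu^2/(130k^3r)\rfloor$. We may assume that $m\ge1$, and then $m\ge H/(4g)$. For $u\in[m]^k$, let $\phi_u$ be the bump of radius $g$ around $p_u=2gu+ge_1$. Each $\xi\in[-1,1]^{[m]^k}$ defines a system with location $v$ and one real variable, initially $0$. The update at $v$ adds $\frac\eps2\sum_u\xi_u\phi_u(v)$, and $b$ is the identity. This system is $(\eps,1)$-affine, and its last states are linear in $\xi$.

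Suppose that a method runs at most $m^k/2$ traces when $\xi=0$. The vectors $\xi$ for which all these traces end at $0$ form a section of the cube by a subspace of codimension at most $m^k/2$. Take a vertex $\xi$ of this section. At least $m^k/2$ of its coordinates are $\pm1$. The set $[m]^k$ splits into at most $km^{k-1}$ diagonals $u,u+\one,u+2\cdot\one,\dots$, so on one of them $\sum|\xi_u|\ge m/(2k)$.

Consider paths from $2gu$ to $2g(u+\one)$ made of straight runs of length $g$. If the first three directions are $e_1,e_2,e_1$, the path passes through $p_u$, the values of $\phi_u$ along it add up to $g^2$, and it meets no other bump. If they are $e_2,e_1,e_1$, it meets no bump. Take two traces that agree before and after the chosen diagonal. Along the diagonal, let one visit exactly the centers with $\xi_u>0$, and the other exactly those with $\xi_u<0$. Their last states differ by at least
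\[
\frac\eps2\,g^2\,\frac m{2k}\ge\frac{\eps g\nu}{16k^2}>4r .
\]
So for $\xi$ or for $-\xi$ the maximum of the variable exceeds $2r$. The method cannot tell this system from the one with $\xi=0$, and it fails on one of them. \qed
\end{proof}

Together, the two theorems determine the number of executions for $(\eps,1)$-affine systems of width $k\ge2$ in two regimes. If $k\le\eps^{-1/2}$, $n\sqrt\eps$ is large and $2^{-n\sqrt\eps}\le r\le1/3$, it is $2^{\Theta(kn\sqrt\eps)}$. If $k$ is fixed, $\eps\nu^2=1$ and $r\to0$ with $r\ge1/\nu$, it is $(1/r)^{k+o(1)}$ for deterministic methods.

\section{Conclusion}

For affine actions, approximate independence gives arbitrary precision at a fixed $\eps$, together with an exponential saving in executions when $k\sqrt\eps$ is small. This requires combining executions, since covering by representatives cannot achieve it. The governing parameter is $n\sqrt\eps$, and the dimension plays no role.

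Several questions remain. We do not know whether $\eps n^2$ is the right parameter for holomorphic actions, or what holds for actions with finitely many derivatives. Our probabilistic result covers schedules fixed in advance, and it would be useful to treat schedulers that react to observations. Finally, an implementation would need much smaller constants in Lemma~\ref{lem:scales} and a practical way of maximizing the predictions~\eqref{eq:hat} over a class.

\end{document}
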